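\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\vol}{vol}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Optimal Error Bounds and Solution Sizes for Convex Vector Optimization Problems with Regions of Interest}
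\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This work concerns homogeneous $\delta$-solutions of arbitrary convex vector optimization problems with $m\ge2$ objectives. D\"orfler, K\"ohler and L\"ohne proved that such solutions exist and bounded their error in a region of interest (RoI) of radius $r$. Their bound exceeds $\delta(1+r^2)$ and becomes infinite before $r$ reaches $1/\delta$. We show that there are homogeneous $\delta$-solutions of the optimal worst-case size $O(\delta^{-(m-1)/2})$ whose error grows almost linearly in $r$, with no upper limit on $r$. More precisely, a nondecreasing error bound $\delta\varphi(r)$ can be guaranteed at this size if and only if $\int_1^\infty (r/\varphi(r))^{m-1}\,dr/r$ is finite. We also determine, up to factors depending only on $m$, how many points are needed to serve several RoIs at once. For freely placed regions with relative precisions $\eta_i$, the worst-case number is $(\sum_i\eta_i^{1-m})^{1/2}+\sum_i\eta_i^{1-m/2}$, even if the decision-maker reveals the regions one at a time. For concentric regions it is the square root of the value of a knapsack problem. This also gives the cost of making a solution insensitive to a common rescaling of the objectives.
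\end{abstract}

\section{Introduction}

A decision-maker facing conflicting objectives needs a finite description of the outcomes that can be achieved. In convex vector optimization this is usually a polyhedral approximation of the upper image. For bounded problems the quality of the approximation is measured by the Hausdorff distance, and algorithms with the optimal order of convergence are known \cite{AUU,Als}. An unbounded upper image may have infinite Hausdorff distance from every polyhedron, so other measures are needed \cite{Dor,DL,Wag}.

D\"orfler, K\"ohler and L\"ohne \cite{DKL} compare the homogenizations of the upper image and of its approximation. They prove that every problem has a \emph{homogeneous $\delta$-solution}. They also prove that a boundary point of the resulting approximation with norm at most $r$ lies within distance
\begin{equation}\label{alpha}
\alpha(r,\delta)=\frac{\delta(1+r^2)}{\sqrt{1-\delta^2}-\delta r},\qquad 0<r<R_\delta:=\sqrt{\delta^{-2}-1},
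\end{equation}
of the boundary of the upper image \cite[Theorems 3.4 and 3.5]{DKL}. The ball of radius $r$ is the \emph{region of interest} (RoI). When the decision-maker moves the RoI or asks for more precision, a new solution is computed.

The bound \eqref{alpha} is sharp over all homogeneous $\delta$-solutions. This leaves open how accurate a well-chosen solution can be for a given number of points, and how much of it can be reused when the RoI changes. In this work we answer both questions up to constant factors.

Our main result replaces \eqref{alpha} by the bound
\[
\delta\, r(1+\ln r)^{\gamma}\qquad\text{for all } r\ge1,
\]
for any fixed $\gamma>1/(m-1)$. It is attained by a homogeneous $\delta$-solution with $O(\delta^{-(m-1)/2})$ points, which is the worst-case size needed to be a homogeneous $\delta$-solution at all. For $\gamma=1/(m-1)$ the statement is false. The key step is to construct a base set that does not depend on the RoI and makes every later local refinement cheaper.

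We consider problems of the form
\begin{equation}\tag{VCP}
\min F(x)\quad\text{s.t.}\quad x\in S\quad\text{w.r.t.}\quad\le_C .
\end{equation}
Here $S\subseteq\R^n$ is nonempty and convex, $C\subseteq\R^m$ is a non-trivial pointed closed convex cone, $F:\R^n\to\R^m$ is $C$-convex, and $m\ge2$. The upper bounds require neither boundedness nor smoothness, and $C$ need not be solid or polyhedral. All lower bounds hold for $C=\R^m_+$.

Section \ref{prelim} fixes notation, and Section \ref{main} states the results. Section \ref{DM} describes their consequences for decision-making, and Section \ref{comparison} relates them to earlier work. The proofs are collected in Section \ref{proofs}, and Section \ref{outlook} concludes.

\section{Preliminaries}\label{prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $B_r(p)$ for the closed ball of radius $r$ around $p$, $\B$ for the unit ball, and $\vol$ for Lebesgue measure. The distance from a point $y$ to a set $Z$ is $d(y,Z)$. If $Z$ is closed and convex and $u$ is an outer unit normal at $z\in\bd Z$, then $d(z+\sigma u,Z)=\sigma$ for all $\sigma\ge0$. The notation $A\lesssim A'$, or $A'\gtrsim A$, means $A\le cA'$ with a constant $c$ that depends \emph{only on $m$}.

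The \emph{upper image} of (VCP) is the closed convex set $\cP=\cl(F[S]+C)$. A finite nonempty set $X\subseteq S$ defines the closed convex subset $P_X=\conv F[X]+C$ of $\cP$. The \emph{homogenization} of a convex set $Z$ is $\hom Z=\cl\cone(Z\times\{1\})$. Following \cite{DKL}, we call $X$ a \emph{homogeneous $\delta$-solution} if the Hausdorff distance between $\hom P_X\cap\B$ and $\hom\cP\cap\B$ is at most $\delta$. We always assume $\delta\in(0,1)$.

We use three facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{BI} (Bronshtein and Ivanov \cite{BI}.) Let $K$ be a compact convex subset of a ball of radius $r$ in $\R^d$, and let $0<\eps\le r$. There is $Y\subseteq K$ with $|Y|\le c_d(r/\eps)^{(d-1)/2}$ and $K\subseteq\conv Y+\eps\B$. (Vertices of an approximating polytope that lie outside $K$ can be projected onto $K$.)
\item\label{John} (John \cite{John}.) For a compact convex set $G\subseteq\R^m$ with nonempty interior, there are a point $c$ and an ellipsoid $J$ centred at the origin with $c+J\subseteq G\subseteq c+mJ$.
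\item\label{real} For finite nonempty $Y\subseteq\cP$ and $\eps>0$, there is $X\subseteq S$ with $|X|\le|Y|$ and $\conv Y\subseteq P_X+\eps\B$. Indeed, each point of $Y$ is within $\eps$ of $F[S]+C$.
\end{enumerate}

\section{Error Bounds and Solution Sizes}\label{main}

The estimate \eqref{alpha} concerns boundary points of the approximation. A decision-maker also wants to know that no outcome in the RoI has been overlooked. We therefore consider two errors.

\begin{defn}
For a finite nonempty set $X\subseteq S$, $p\in\R^m$ and $r>0$, let
\[
b_X(p,r)=\sup_{y\in\bd P_X\cap B_r(p)}d(y,\bd\cP),\qquad
e_X(p,r)=\sup_{y\in\cP\cap B_r(p)}d(y,P_X),
\]
where $\sup\emptyset=0$. A \emph{request} is a triple $(p,r,\eta)$ with $\eta\in(0,1]$. The set $X$ \emph{meets} the request if $e_X(p,r)\le\eta r$.
\end{defn}

In this notation, \cite[Theorem 3.5]{DKL} states that $b_X(0,r)\le\alpha(r,\delta)$. Meeting a request and being a homogeneous $\delta$-solution are both preserved when points are added to $X$. If $X$ meets $(p,3r,\eta/3)$, then both errors on $B_r(p)$ are at most $\eta r$ (Lemma \ref{twosided}).

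We begin with a refinement of \eqref{alpha} that holds for every homogeneous $\delta$-solution. Its validity depends on the distance of a supporting hyperplane from the origin, so it also applies to points of arbitrarily large norm.

\begin{proposition}\label{pointwise}
Let $X$ be a homogeneous $\delta$-solution, let $u$ be an outer unit normal of $P_X$ at $y\in\bd P_X$, and put $h=u^Ty$ and $q=\delta\sqrt{1+h^2}$. If $|h|<R_\delta$, then
\[
d(y,\bd\cP)\le\beta:=\frac{q^2h+q\sqrt{q^2h^2+(1-q^2)(1+\norm y^2)}}{1-q^2}\le\frac{q}{1-q}\sqrt{1+\norm y^2}.
\]
If $\norm y\le r<R_\delta$, then $|h|<R_\delta$ and $\beta\le\alpha(r,\delta)$.
\end{proposition}

For $h=\norm y$ this bound still grows at least quadratically. Our main theorem removes this growth by a suitable choice of $X$, and determines exactly which growth is possible.

\begin{theorem}\label{profile}
Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing and put
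\[
\mathcal I(\varphi)=\int_1^\infty\Big(\frac{r}{\varphi(r)}\Big)^{m-1}\frac{dr}{r}.
\]
\begin{enumerate}
\item Let $\mathcal I(\varphi)<\infty$. For every $\delta\in(0,1)$, every problem (VCP) with $\cP\ne\R^m$ has a homogeneous $\delta$-solution $X$ with
\[
|X|\lesssim\sqrt{1+\mathcal I(\varphi)}\;\delta^{-(m-1)/2}
\]
and
\[
\max\{b_X(0,r),e_X(0,r)\}\le\delta\varphi(r)\qquad\text{for all }r\ge1.
\]
\item There is a problem with $C=\R^m_+$ and $\cP\neq\R^m$ for which, for every $\delta$, every homogeneous $\delta$-solution satisfies $|X|\gtrsim\delta^{-(m-1)/2}$.
\item Let $\mathcal I(\varphi)=\infty$. There is a problem with $C=\R^m_+$ and $\cP\ne\R^m$ with the following property. If $X_\delta$ are homogeneous $\delta$-solutions with $b_{X_\delta}(0,r)\le\delta\varphi(r)$ for $1\le r<R_\delta$, then $\delta^{(m-1)/2}|X_\delta|\to\infty$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

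\begin{remark}
For $\varphi(r)=r(1+\ln r)^\gamma$ with $\gamma\ge0$, the integral is finite exactly when $\gamma>1/(m-1)$. In particular, a linear error bound cannot be guaranteed at the optimal size. The case $\cP=\R^m$ is excluded in (i) only because $\bd\cP$ is then empty. In that case the proof gives (i) for all $r$ up to any prescribed radius.
\end{remark}

Theorem \ref{profile} is derived from a result on finitely many concentric RoIs. For $\eta_1,\dots,\eta_k\in(0,1]$, call $I\subseteq\{1,\dots,k\}$ \emph{admissible} if $\sum_{i\in I}\eta_i\le1$, and put
\[
\Phi=\Phi(\eta_1,\dots,\eta_k)=\max_{I\text{ admissible}}\Big(\sum_{i\in I}\eta_i^{1-m}\Big)^{1/2}.
\]
Thus $\Phi^2$ is the optimal value of a knapsack problem, and $\Phi\ge1$.

\begin{theorem}\label{concentric}
Let $(p,r_i,\eta_i)$, $i=1,\dots,k$, be requests with a common centre.
\begin{enumerate}
\item For every problem (VCP), some $X\subseteq S$ with $|X|\lesssim\Phi$ meets all of them.
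\item If $r_{i+1}\ge2r_i$ for all $i$, there is a problem with $C=\R^m_+$ for which every $X$ meeting all of them satisfies $|X|\gtrsim\Phi$.
\end{enumerate}
\end{theorem}

If all precisions equal $\eta$, then
\begin{equation}\label{equal}
\Phi=\eta^{-(m-1)/2}\min\{k,\lfloor1/\eta\rfloor\}^{1/2}.
\end{equation}
The cost thus grows like $\sqrt k$ until it reaches $\eta^{-m/2}$, and then stops growing. This allows us to quantify the robustness under scaling that is one of the motivations in \cite{DKL}.

\begin{corollary}\label{scaling}
Let $\Lambda\ge2$ and $\delta\in(0,1)$. For every problem (VCP) there is one set $X$ that is a homogeneous $\delta$-solution for all objectives $\lambda F$ with $\lambda\in[1/\Lambda,\Lambda]$ and satisfies
\[
|X|\lesssim\delta^{-(m-1)/2}\min\{\ln\Lambda,1/\delta\}^{1/2}.
\]
For all $\Lambda$ and $\delta$ there is a problem with $C=\R^m_+$ for which this order is necessary.
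\end{corollary}

We now allow the centre of the RoI to move. The next theorem underlies the improved size bounds above. It provides a \emph{base set} that is chosen before any request is known.

\begin{theorem}\label{base}
Let a problem (VCP), $t\ge1$ and $\tau>0$ be given. There is $X^0\subseteq S$ with $|X^0|\lesssim t$ and the following property. For every request $(p,r,\eta)$ with $\eta r\ge\tau$, there is $X'\subseteq S$ such that $X^0\cup X'$ meets the request and
\[
|X'|\lesssim\frac{\eta^{1-m}}{t}+\eta^{1-m/2}.
\]
\end{theorem}

The number $\tau$ is a floor for the absolute tolerances. It may be arbitrarily small and does not enter the bounds. Letting $t$ grow as requests arrive gives the optimal total size for a sequence of requests.

\begin{theorem}\label{session}
For $\eta_1,\eta_2,\ldots\in(0,1]$ put
\[
\Gamma_k=\Big(\sum_{i=1}^k\eta_i^{1-m}\Big)^{1/2}+\sum_{i=1}^k\eta_i^{1-m/2}.
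\]
\begin{enumerate}
\item Let a problem (VCP), $\tau>0$ and requests $(p_i,r_i,\eta_i)$ with $\eta_ir_i\ge\tau$ be given. There are sets $X_1\subseteq X_2\subseteq\dots\subseteq S$ such that $X_k$ meets the first $k$ requests and $|X_k|\lesssim\Gamma_k$. The set $X_k$ depends only on the problem, on $\tau$ and on the first $k$ requests.
\item For all $\eta_1,\dots,\eta_k$ there are a problem with $C=\R^m_+$ and requests $(p_i,r_i,\eta_i)$ such that every $X$ meeting all of them satisfies $|X|\gtrsim\Gamma_k$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) shows that Theorem \ref{base} is optimal for $t\ge\eta^{-(m-1)/2}$. Suppose that $t$ base points and $N$ further points per request of precision $\eta$ always suffice. Then, for some $c=c(m)\in(0,1]$ and all $k$,
\[
t+kN\ge c\big(\sqrt k\,\eta^{-(m-1)/2}+k\eta^{1-m/2}\big).
\]
Letting $k\to\infty$ gives $N\gtrsim\eta^{1-m/2}$. Taking $k=\lceil(2t/c)^2\eta^{m-1}\rceil$ gives $N\gtrsim\eta^{1-m}/t$.
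\end{remark}

\section{Decision-Making Procedure}\label{DM}

The procedure of \cite[Section 4]{DKL} alternates between choosing an RoI and computing an approximation. Our results lead to a variant in which all points are kept from one round to the next.

The decision-maker first receives a solution as in Theorem \ref{profile}(i) as an overview. In round $k$ they state a request $(p_k,r_k,\eta_k)$, which may depend on everything seen so far. Let $t_k$ be the least power of two with $t_k^2\ge\sum_{i\le k}\eta_i^{1-m}$. If this value has not occurred before, a base set for $t_k$ is added. The request is then met by a local refinement as in Theorem \ref{base}. The proof of Theorem \ref{session} shows that $k$ rounds add $O(\Gamma_k)$ points. In the worst case, knowing all requests in advance would save only a constant factor.

\begin{example}
Let $m=3$, and consider $k$ requests with the same precision $\eta$. In the worst case a single request needs on the order of $\eta^{-1}$ points, so treating the requests separately gives the bound $k\eta^{-1}$. The optimal worst-case orders are
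\[
\sqrt k\,\eta^{-1}+k\eta^{-1/2}\quad\text{for arbitrary centres},\qquad
\min\{\sqrt k\,\eta^{-1},\eta^{-3/2}\}\quad\text{for a common centre}.
\]
A base set with $O(\eta^{-3/2})$ points reduces the cost of every later request from $O(\eta^{-1})$ to $O(\eta^{-1/2})$, wherever its RoI lies.
\end{example}

\section{Comparison with Existing Results}\label{comparison}

The closest work is \cite{DKL}. Its existence theorem gives no bound on $|X|$, and its error bound concerns $b_X$ for $r<R_\delta$. Beyond that radius it provides an alternative between proximity to a boundary point and proximity to a recession direction \cite[Theorem 3.8]{DKL}. Proposition \ref{pointwise} implies the error bound of \cite{DKL}. Theorem \ref{profile}(i) bounds the size and both errors at all radii. It does so for a suitably chosen solution, which is consistent with the sharpness of \eqref{alpha}. Homogeneous approximations originate in \cite{DL}, where a finite algorithm for spectrahedral shadows is given. The $(\eps,\delta)$-concepts of \cite{Dor,Wag} use one tolerance for points and another for directions.

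For one compact set and one tolerance, the exponent $(m-1)/2$ is due to Dudley \cite{Dud} and to Bronshtein and Ivanov \cite{BI}. Ararat, Ulus and Umer \cite{AUU} and Alshahrani \cite{Als} prove the corresponding convergence rate for algorithms for bounded problems. The transfer of this exponent to homogeneous $\delta$-solutions (Lemma \ref{size} and Theorem \ref{profile}(ii)) is routine. Applying these estimates to each RoI separately gives the bound $\sum_i\eta_i^{-(m-1)/2}$. The ratio of this sum to $\Phi$, and also to $\Gamma_k$, can be arbitrarily large.

Our closest source in method is the work of Arya, da Fonseca and Mount \cite{AFM}. They approximate a convex body of surface area $A$ and minimal width at least $\eps$ within Hausdorff distance $\eps$ using $O(\sqrt A\,\eps^{-(m-1)/2})$ facets. From them we take the idea of treating large caps by a packing in the body and small caps by a packing in a dual space, the two being linked by a volume product. The first packing goes back to Macbeath regions and economic cap coverings \cite{BL}. The result of \cite{AFM} concerns a single tolerance. The additional ingredients here are one set that serves the small caps of all widths and locations (Lemma \ref{small}), an approximation that holds at all scales around a point (Lemma \ref{scalefree}), and the matching lower bounds. In Lemma \ref{scalefree}, the use of nearest points along a net of directions follows \cite{BI,Dud}.

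\section{Proofs of the Results of Section \ref{main}}\label{proofs}

We first treat homogeneous $\delta$-solutions and prove Theorem \ref{base}. We then prepare and prove Theorems \ref{session} and \ref{concentric}. Theorem \ref{profile} and Corollary \ref{scaling} come last.

\begin{lemma}\label{dual}
Let $s>0$. A finite nonempty set $X\subseteq S$ is a homogeneous $\delta$-solution for the objective $F/s$ if and only if
\begin{equation}\label{dualineq}
u^Ty-h\le\delta\sqrt{s^2+\norm y^2}\,\sqrt{1+h^2/s^2}
\end{equation}
for all $y\in\cP$, all unit vectors $u$ and all real $h\ge\sup_{z\in P_X}u^Tz$. If this holds and $\delta\le1/4$, then $X$ meets $(0,s,4\delta)$.
\end{lemma}

\begin{proof}
By scaling we may assume $s=1$. The cone $K=\hom P_X$ is contained in $\hom\cP$, and projection onto $K$ does not increase norms. Hence $X$ is a homogeneous $\delta$-solution if and only if $d(z,K)\le\delta\norm z$ for all $z\in\hom\cP$. By homogeneity and continuity it suffices to consider $z=(y,1)$ with $y\in\cP$.

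We have $d(z,K)=\max\{w^Tz\mid w\in K^\circ,\ \norm w\le1\}$. The polar cone $K^\circ$ consists of the vectors $w=(v,-h)$ with $h\ge\sup_{y'\in P_X}v^Ty'$. Those with $v=0$ give $w^Tz\le0$. Normalizing the others gives \eqref{dualineq}.

Now let $y\in\cP\cap\B$ with $\sigma=d(y,P_X)>0$. Let $u$ be the unit vector pointing from the nearest point of $P_X$ to $y$, and let $h=u^Ty-\sigma$. Then $|h|\le1+\sigma$, and \eqref{dualineq} gives $\sigma\le\sqrt2\,\delta(\sqrt2+\sigma)$. For $\delta\le1/4$ this implies $\sigma\le4\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pointwise}]
The condition $|h|<R_\delta$ means $q<1$. If $\sigma\ge0$ and $y+\sigma u\in\cP$, then Lemma \ref{dual} gives
\[
\sigma^2\le q^2(1+\norm y^2+2h\sigma+\sigma^2).
\]
The positive root of the corresponding equation is $\beta$, so $\sigma\le\beta$. Since $y\in\cP$, the ray from $y$ in direction $u$ meets $\bd\cP$ within distance $\beta$.

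The second inequality follows from $\beta=q\norm{(y+\beta u,1)}\le q\norm{(y,1)}+q\beta$. If $\norm y\le r<R_\delta$, then $|h|\le r$ and $\beta^2\le\delta^2(1+r^2)(1+(r+\beta)^2)$. Here $\delta^2(1+r^2)<1$, and the positive root of the corresponding equation is $\alpha(r,\delta)$. Hence $\beta\le\alpha(r,\delta)$.
\end{proof}

\begin{lemma}\label{twosided}
Let $\eta\in(0,1]$. If $X$ meets $(p,3r,\eta/3)$, then $e_X(p,r)\le\eta r$ and $b_X(p,r)\le\eta r$.
\end{lemma}

\begin{proof}
The first bound is immediate. Let $u$ be an outer unit normal of $P_X$ at $y\in\bd P_X\cap B_r(p)$. For $\eta r<\sigma\le2r$, the point $y+\sigma u$ lies in $B_{3r}(p)$ and has distance $\sigma>\eta r$ from $P_X$. It is therefore not in $\cP$, so $d(y,\bd\cP)\le\sigma$. Now let $\sigma\downarrow\eta r$.
\end{proof}

\begin{lemma}\label{size}
Every problem (VCP) has a homogeneous $\delta$-solution with $|X|\lesssim\delta^{-(m-1)/2}$.
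\end{lemma}

\begin{proof}
Apply \ref{BI}, with $d=m$ and $\eps=\delta/2$, to the intersection of $\hom\cP$ with each facet of $[-1,1]^{m+1}$. Each point obtained is within $\delta/2$ of a point $\mu(F(x)+c,1)$ with $\mu\ge0$, $x\in S$ and $c\in C$. Let $X$ consist of these $x$. Every $z\in\hom\cP$ with $\norm z_\infty=1$ then satisfies $d(z,\hom P_X)\le\delta\le\delta\norm z$. By homogeneity, $d(z,\hom P_X)\le\delta\norm z$ on all of $\hom\cP$.
\end{proof}

We now prepare the proof of Theorem \ref{base}. Fix $t\ge1$ and let $h(u)=\sup_{y\in\cP}u^Ty$. For a unit vector $u$ with $h(u)<\infty$ and for $\eps>0$, put
\[
K(u,\eps)=\{y\in\cP\mid u^Ty\ge h(u)-\eps\},\qquad G(u,\eps)=K(u,\eps)+\eps\B.
\]
We call the pair $(u,\eps)$ a \emph{cap} of \emph{width} $\eps$ if $K(u,\eps)$ is compact. In that case we fix a point $y(u)\in\cP$ with $u^Ty(u)=h(u)$. A cap is \emph{small} if $\vol G(u,\eps)\le t\eps^m$, and \emph{large} otherwise.

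\begin{lemma}\label{small}
Let $\eps_0>0$. There is $T\subseteq\cP$ with $|T|\lesssim t$ such that, for every small cap $(u,\eps)$ with $\eps\in\{\eps_0,2\eps_0,4\eps_0,\dots\}$, some $y'\in T$ satisfies $u^Ty'\ge h(u)-2\eps$.
\end{lemma}

\begin{proof}
All caps in this proof are small and have one of the stated widths. For such a cap, write $G=G(u,\eps)$ and define
\[
E(u,\eps)=\{v\in\R^m\mid v^T(z-z')\le\eps/2\text{ for all }z,z'\in G\},\qquad D(u,\eps)=u+\tfrac12E(u,\eps).
\]
Since $G$ contains a ball of radius $\eps$, we have $E(u,\eps)\subseteq\frac14\B$, and so $D(u,\eps)\subseteq2\B$. With $J$ from \ref{John} we have $G-G\subseteq2mJ$. Thus $E(u,\eps)$ contains $\frac{\eps}{4m}J^\circ$, where $J^\circ$ is the polar ellipsoid. Since $\vol J\cdot\vol J^\circ=(\vol\B)^2$ and $\vol J\le t\eps^m$, we obtain
\begin{equation}\label{volD}
\vol D(u,\eps)\gtrsim1/t.
\end{equation}

We claim that
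\begin{equation}\label{tilt}
(u+v)^T(z-y(u))\le\eps/2\qquad\text{for all }v\in E(u,\eps),\ z\in\cP.
\end{equation}
For $z\in K(u,\eps)$ this follows from the definitions. Otherwise the segment from $y(u)$ to $z$ contains a point $z'\in K(u,\eps)$ with $u^T(z'-y(u))=-\eps$. Then $(u+v)^T(z'-y(u))\le-\eps/2$. As $z-y(u)$ is a positive multiple of $z'-y(u)$, the claim follows.

Select caps one after another. At each step, consider the caps whose set $D$ is disjoint from those of all previously selected caps, and select one of least width. By \eqref{volD} the process stops after $\lesssim t$ steps. Let $T$ consist of the points $y(u')$ of the selected caps $(u',\eps')$.

Let $(u,\eps)$ be any of the caps under consideration. Since the process has stopped, $D(u,\eps)$ meets the set $D(u',\eps')$ of some selected cap. Take the first such cap. When it was selected, $(u,\eps)$ was still a candidate, so $\eps'\le\eps$. Let $w=u+v/2$, with $v\in E(u,\eps)$, be a common point of the two sets. Then $w-u'\in E(u',\eps')$ and $u=2w-(u+v)$. Applying \eqref{tilt} to both caps gives
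\[
u^T(y(u)-y(u'))=2w^T(y(u)-y(u'))+(u+v)^T(y(u')-y(u))\le\eps'+\eps/2\le2\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{large}
Let $Q=p+[-r,r]^m$ and $0<\eps\le r$. There is $Y\subseteq\cP$ with $|Y|\lesssim(r/\eps)^{m-1}/t$ such that, for every large cap $(u,\eps)$ with $K(u,\eps)\subseteq Q$, some $y'\in Y$ satisfies $u^Ty'\ge h(u)-6\eps$.
\end{lemma}

\begin{proof}
The convex set $L=(\cP\cap Q)+\eps\B$ lies in an axis-parallel cube of side $4r$. Let $\Sigma$ be the set of all $z\in L$ such that $z+4\sqrt m\,\eps e\notin L$ for at least one of the $2m$ signed coordinate vectors $e$. For fixed $e$, these points occupy length at most $4\sqrt m\,\eps$ on each line parallel to $e$. Hence $\vol\Sigma\lesssim\eps r^{m-1}$.

For a cap as in the statement we have
\begin{equation}\label{heights}
u^Tz\ge h(u)-2\eps\quad\text{for }z\in G(u,\eps),\qquad u^Tz\le h(u)+\eps\quad\text{for }z\in L.
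\end{equation}
Since $u^Te\ge1/\sqrt m$ for some $e$, it follows that $G(u,\eps)\subseteq\Sigma$.

For each such cap choose $c$ and $J$ by applying \ref{John} to $G(u,\eps)$. The set $c+\frac12J$ lies in $\Sigma$ and has volume at least $(2m)^{-m}t\eps^m$. A maximal pairwise disjoint family of these sets therefore has $\lesssim(r/\eps)^{m-1}/t$ members. For each member $c'+\frac12J'$, put into $Y$ a point $y'\in\cP$ with $\norm{y'-c'}\le\eps$.

Let $(u,\eps)$ be a cap as in the statement. By maximality, its set $c+\frac12J$ contains a point $z=c'+v/2$, $v\in J'$, of some member. Here $z\in G(u,\eps)$ and $c'+v\in L$. By \eqref{heights},
\[
u^Tc'=2u^Tz-u^T(c'+v)\ge h(u)-5\eps,
\]
and hence $u^Ty'\ge h(u)-6\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{base}]
Let $\eps_0=\tau/7$ and take $T$ from Lemma \ref{small}, adding a point of $\cP$ if $T$ is empty. Obtain $X^0$ from $T$ by \ref{real} with tolerance $\eps_0$.

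Given a request, let $\eps$ be the largest of the numbers $2^j\eps_0$, $j\ge0$, with $7\eps\le\eta r$. Then $r/\eps<14/\eta$. Let $Q=p+[-r,r]^m$ and take $Y$ from Lemma \ref{large}. Apply \ref{BI} with $d=m-1$ to the intersection of $\cP$ with each facet of $Q$. This gives a set $W\subseteq\cP$ with
\[
|W|\lesssim\eta^{1-m/2},\qquad \cP\cap\bd Q\subseteq\conv W+\eps\B.
\]

Let $y\in\cP\cap B_r(p)$ and let $u$ be a unit vector. We claim that some $y'\in T\cup Y\cup W$ satisfies $u^Ty'\ge u^Ty-6\eps$. Consider the closed convex set $A=\{z\in\cP\mid u^Tz\ge u^Ty-\eps\}$, which contains $y\in Q$. If $A$ meets $\bd Q$, then some $y'\in W$ satisfies $u^Ty'\ge u^Ty-2\eps$. Otherwise $A\subseteq Q$ by convexity. Then $h(u)<\infty$ and $K(u,\eps)\subseteq A\subseteq Q$, so $(u,\eps)$ is a cap. The claim now follows from Lemma \ref{small} if this cap is small, and from Lemma \ref{large} if it is large.

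Since $u$ was arbitrary, $d(y,\conv(T\cup Y\cup W))\le6\eps$. Obtain $X'$ from $Y\cup W$ by \ref{real} with tolerance $\eps_0$, taking $X'=\emptyset$ if $Y\cup W$ is empty. Then $d(y,P_{X^0\cup X'})\le7\eps\le\eta r$, and $|X'|$ satisfies the stated bound.
\end{proof}

For Theorems \ref{concentric} and \ref{session} we need four more lemmas. The first explains why the cost in \eqref{equal} stops growing.

\begin{lemma}\label{scalefree}
Let $K\subseteq\R^m$ be compact and convex with $0\in K$, and let $\eta\in(0,1]$. There is $Y\subseteq K$ with $|Y|\lesssim\eta^{-m/2}$ and
\[
d(y,\conv Y)\le\eta\norm y\qquad\text{for all }y\in K.
\]
\end{lemma}

\begin{proof}
Put $\sigma=1/\lceil5/\sqrt\eta\,\rceil$, so that $24\sigma^2<\eta\le 1$. Let $\Omega$ be a set of $\lesssim\sigma^{1-m}$ unit vectors such that every unit vector is within $\sigma$ of $\Omega$. Call the numbers $\frac12+j\sigma^2$, with $j\in\mathbb Z$ and $|j|\le1/\sigma$, \emph{levels}. They lie in $(0,1)$.

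For $\omega\in\Omega$ and a level $\ell$, let $s^*$ be the largest $s\ge0$ with $d(s\omega,K)\le\ell s$. It exists because $K$ is compact and contains $0$. Let $Y$ consist of the origin and the points of $K$ nearest to the points $s^*\omega$. Then $|Y|\lesssim\sigma^{-m}\lesssim\eta^{-m/2}$. Put $Z=\conv Y$. The function $s\mapsto d(s\omega,Z)$ is convex, vanishes at $0$, and is at most $\ell s^*$ at $s^*$. Hence, for all $\omega\in\Omega$, all levels $\ell$ and all $s\ge0$,
\begin{equation}\label{rays}
d(s\omega,K)\le\ell s\quad\Longrightarrow\quad d(s\omega,Z)\le\ell s.
\end{equation}

We next pass from these rays to arbitrary directions. The function $\Delta=d(\cdot,Z)^2-d(\cdot,K)^2$ is nonnegative. For $z,z'\in\R^m$ and $z''=2z'-z$ we have
\begin{align*}
d(z,Z)^2+d(z'',Z)^2&\le2d(z',Z)^2+2\norm{z-z'}^2,\\
d(z,K)^2+d(z'',K)^2&\ge2d(z',K)^2.
\end{align*}
The first inequality is the parallelogram law, applied with the point of $Z$ nearest to $z'$. The second follows from convexity. Subtracting and using $\Delta(z'')\ge0$ gives
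\begin{equation}\label{gap}
\Delta(z)\le2\Delta(z')+2\norm{z-z'}^2.
\end{equation}

Suppose that $s=\norm z>0$ and $d(z,K)=s/2$. Choose $z'=s\omega$ with $\omega\in\Omega$ and $\norm{z-z'}\le\sigma s$. Then $d(z',K)/s\in[\frac12-\sigma,\frac12+\sigma]$, so some level $\ell$ satisfies $(\ell-\sigma^2)s\le d(z',K)\le\ell s$. By \eqref{rays}, $\Delta(z')\le2\sigma^2s^2$, and by \eqref{gap}, $\Delta(z)\le6\sigma^2s^2$. Dividing by $d(z,Z)+d(z,K)\ge s$, we obtain
\begin{equation}\label{surface}
d(z,K)=\tfrac12\norm z>0\quad\Longrightarrow\quad d(z,Z)-d(z,K)\le6\sigma^2\norm z<\tfrac14\norm z.
\end{equation}

Finally, let $y\in K\setminus Z$. Let $u$ be the unit vector pointing from the nearest point of $Z$ to $y$, and put $z_\rho=y+\rho u$ for $0\le\rho\le3\norm y$. Then
\[
d(z_\rho,Z)=d(y,Z)+\rho,\qquad d(z_\rho,K)\le\rho,\qquad 0<\norm{z_\rho}\le4\norm y.
\]
The endpoint $z=z_{3\norm y}$ satisfies $d(z,Z)\ge\frac34\norm z$. Suppose that $d(z,K)<\frac12\norm z$. As $K$ is bounded, $d(\lambda z,K)=\frac12\norm{\lambda z}$ for some $\lambda>1$. Convexity and $0\in Z$ give $d(\lambda z,Z)\ge\lambda d(z,Z)\ge\frac34\norm{\lambda z}$, which contradicts \eqref{surface}.

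Thus $d(z,K)\ge\frac12\norm z$, while $d(z_0,K)=0$. By continuity, $d(z_\rho,K)=\frac12\norm{z_\rho}$ for some $\rho$. For this $\rho$, \eqref{surface} gives
\[
d(y,Z)\le d(z_\rho,Z)-d(z_\rho,K)\le24\sigma^2\norm y\le\eta\norm y.\qedhere
\]
\end{proof}

\begin{lemma}\label{knapsack}
Let $\eta_*=(2\Phi^2)^{-1/m}$ and $I_*=\{i\mid\eta_i<\eta_*\}$. Then
\[
\sum_{i\in I_*}\eta_i^{1-m}\le\Phi^2,\qquad\sum_{i\in I_*}\eta_i^{1-m/2}\le\Phi,\qquad\Gamma_k\le\Phi+2\sum_{i=1}^k\eta_i^{1-m/2}.
\]
\end{lemma}

\begin{proof}
Suppose that $I_*$ is not admissible. Then it has a subset $I$ with $\frac12<\sum_{i\in I}\eta_i\le1$: take one index with $\eta_i>\frac12$ if there is one, and otherwise add indices until the sum exceeds $\frac12$. This gives $\sum_{i\in I}\eta_i^{1-m}>\frac12\eta_*^{-m}=\Phi^2$, a contradiction. So $I_*$ is admissible. The first inequality follows, and the second follows by the Cauchy--Schwarz inequality.

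Put $H=\sum_{i=1}^k\eta_i^{1-m/2}$. For $i\notin I_*$ we have $\eta_i^{-m/2}\le\sqrt2\,\Phi$. Hence $\sum_{i=1}^k\eta_i^{1-m}\le\Phi^2+\sqrt2\,\Phi H\le(\Phi+H)^2$, which gives the third inequality.
\end{proof}

In the lower bounds, $F$ is the identity on $\R^m$ and $C=\R^m_+$. For the first construction we use orthonormal coordinates $(\xi,\zeta)\in\R^{m-1}\times\R$ in which the $\zeta$-axis has the direction $(1,\dots,1)^T$. Then
\begin{equation}\label{cones}
\{\zeta\ge\sqrt m\,\norm\xi\}\subseteq C\subseteq\{\zeta\ge\norm\xi/\sqrt m\}.
\end{equation}
Let $(r_i)$ be a finite or infinite sequence of positive numbers with $r_{i+1}\ge2r_i$, and let $\theta_i\ge0$ with $\sum_i\theta_i\le1$. Put $a=1/(2\sqrt m)$ and
\begin{equation}\label{radial}
g(\rho)=a\rho+a\sum_i\theta_i\Big(\sqrt{r_i^2+\rho^2}-r_i\Big),\qquad S=\{(\xi,\zeta)\mid\zeta\ge g(\norm\xi)\}.
\end{equation}
On $[0,\infty)$ the function $g$ is convex and differentiable, with $g(0)=0$ and $a\le g'\le1/\sqrt m$. By \eqref{cones}, $\cP=S$.

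\begin{lemma}\label{lowerradial}
Let $c_0=a/4800$. Suppose that, for the problem \eqref{radial}, a set $X$ meets requests $(0,r_i,\eta_i)$ with $\eta_i\le c_0\theta_i$ for all $i$ in a finite set $I$. Then
\[
|X|\gtrsim\sum_{i\in I}\theta_i^{1/2}\eta_i^{-(m-1)/2}.
\]
\end{lemma}

\begin{proof}
Fix $i\in I$, $\rho\in[0.6r_i,0.8r_i]$ and a unit vector $\omega\in\R^{m-1}$. The point $y=(\rho\omega,g(\rho))\in\cP$ has norm at most $\sqrt{3/2}\,\rho<r_i$. The affine function
\[
\ell(\xi,\zeta)=\zeta-g(\rho)-g'(\rho)(\omega^T\xi-\rho)
\]
vanishes at $y$ and has a gradient of norm at most $2$. By \eqref{cones} it is nondecreasing along $C$, so its minimum over $P_X$ is attained in $X$. As $d(y,P_X)\le\eta_ir_i$, some point $(\rho'\omega',\zeta')\in X$, with $\rho'\ge0$ and $\norm{\omega'}=1$, has $\ell\le2\eta_ir_i$. Using $\zeta'\ge g(\rho')$, we get
\begin{equation}\label{bregman}
\big[g(\rho')-g(\rho)-g'(\rho)(\rho'-\rho)\big]+\tfrac12g'(\rho)\rho'\norm{\omega-\omega'}^2\le2\eta_ir_i.
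\end{equation}

Both terms on the left are nonnegative. All summands of $g$ are convex, and the one with index $i$ has second derivative at least $a\theta_i/(3r_i)$ on $[0,r_i]$. For $\rho'\le r_i$ the bracket is therefore at least $a\theta_i(\rho'-\rho)^2/(6r_i)$. At $\rho'=r_i$ this exceeds $2\eta_ir_i$, and the bracket is nondecreasing for $\rho'\ge\rho$. Hence $\rho'<r_i$ and
\[
|\rho'-\rho|\le r_i\sqrt{12\eta_i/(a\theta_i)}\le r_i/20.
\]
In particular $r_i/2<\rho'<r_i$, and \eqref{bregman} gives $\norm{\omega-\omega'}\le\sqrt{8\eta_i/a}$.

Give the set of pairs $(\rho,\omega)$ the uniform probability measure. The pairs that one point of $X$ can serve have measure $\lesssim(\eta_i/\theta_i)^{1/2}\eta_i^{(m-2)/2}$. This includes the case $m=2$, where the last factor is $1$. Thus $X$ contains $\gtrsim\theta_i^{1/2}\eta_i^{-(m-1)/2}$ points with $r_i/2<\rho'<r_i$. These intervals are pairwise disjoint, so the counts add.
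\end{proof}

\begin{lemma}\label{lowerparab}
For all $\eta_1,\dots,\eta_k\in(0,1]$ there are a problem with $C=\R^m_+$ and requests $(p_i,r_i,\eta_i)$ such that every $X$ meeting them satisfies $|X|\gtrsim\sum_i\eta_i^{1-m/2}$.
\end{lemma}

\begin{proof}
Choose orthonormal coordinates $(\xi,\zeta)\in\R^{m-1}\times\R$ in which $-(1,\dots,1)^T/\sqrt m$ takes the form $(\omega_0,0)$. Every vector within $1/\sqrt m$ of $(\omega_0,0)$ lies in $-\R^m_+$. Put
\[
S=\{\zeta\ge\norm\xi^2\},\quad\kappa=\frac1{12\sqrt m},\quad\rho_i=4^i\sqrt m,\quad p_i=(\rho_i\omega_0,\rho_i^2),\quad r_i=\kappa\rho_i.
\]
Let $\omega\in\R^{m-1}$ be a unit vector with $\norm{\omega-\omega_0}\le\kappa$. Then $y=(\rho_i\omega,\rho_i^2)\in\cP\cap B_{r_i}(p_i)$. The affine function $\ell(\xi,\zeta)=\zeta-2\rho_i\omega^T\xi+\rho_i^2$ vanishes at $y$. Its gradient is $-2\rho_i(\omega,-1/(2\rho_i))$, which lies in $\R^m_+$ and has norm at most $3\rho_i$.

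As in the previous proof, some $(\xi',\zeta')\in X$ satisfies
\[
\norm{\xi'-\rho_i\omega}^2\le\ell(\xi',\zeta')\le3\rho_i\eta_ir_i\le\eta_i\rho_i^2/4.
\]
Such a point has $\rho_i/2\le\norm{\xi'}\le3\rho_i/2$. The balls of radius $\sqrt{\eta_i}/2$ around the corresponding points $\xi'/\rho_i$ cover all unit vectors within $\kappa$ of $\omega_0$. There are therefore $\gtrsim\eta_i^{-(m-2)/2}$ such points. The intervals $[\rho_i/2,3\rho_i/2]$ are pairwise disjoint, so the counts add.
\end{proof}

\begin{proof}[Proof of Theorem \ref{session}(i)]
Put $A_0=0$ and $A_i=\sum_{j\le i}\eta_j^{1-m}$. Let $t_i$ be the least power of two with $t_i\ge\sqrt{A_i}$. For each $t\in\{1,2,4,\dots\}$ fix a base set from Theorem \ref{base}. Let $X_i'$ be a refinement for request $i$ relative to the base set for $t_i$.

Let $X_k$ be the union of the base sets for $t_1,\dots,t_k$ and of $X_1',\dots,X_k'$. It meets the first $k$ requests and does not depend on later ones. The base sets contribute $\lesssim t_k\le2\sqrt{A_k}$ points, by summing a geometric series. The refinements contribute $\lesssim\Gamma_k$ points, because
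\[
\sum_{i=1}^k\frac{\eta_i^{1-m}}{t_i}\le\sum_{i=1}^k\frac{A_i-A_{i-1}}{\sqrt{A_i}}\le2\sum_{i=1}^k\big(\sqrt{A_i}-\sqrt{A_{i-1}}\big)=2\sqrt{A_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{concentric}]
By translation we may assume $p=0$.

(i) Take $\eta_*$ and $I_*$ from Lemma \ref{knapsack}. By that lemma and Theorem \ref{session}(i), the requests with $i\in I_*$ can be met with $\lesssim\Phi$ points.

For the other requests, let $K=\cP\cap B_R(0)$ with $R=\max_ir_i$. If $K$ is empty, there is nothing to prove. Otherwise let $y_0$ be the point of $K$ nearest to the origin, so that $\norm{y-y_0}\le\norm y$ for all $y\in K$. Lemma \ref{scalefree}, applied to $K-y_0$, gives $Y\subseteq K$ with $|Y|\lesssim\eta_*^{-m/2}=\sqrt2\,\Phi$ and $d(y,\conv Y)\le\frac12\eta_*\norm y$ for all $y\in K$. Apply \ref{real} with tolerance $\frac12\eta_*\min_ir_i$. The resulting set meets every request with $\eta_i\ge\eta_*$. The union of the two sets proves (i).

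(ii) Let $I$ be an admissible set that attains $\Phi$, and put $c=c_0/2$. At most $1/c$ indices in $I$ have $\eta_i>c$, and together they contribute at most $c^{-m}$ to $\Phi^2$. If $\Phi^2\le2c^{-m}$, the claim follows from $|X|\ge1$. Otherwise the remaining indices contribute at least $\Phi^2/2$.

Starting from singletons, merge groups of these remaining indices as long as the sum of the $\eta_i$ in each group stays at most $c$. In the end at most one group has sum at most $c/2$, so there are at most $1+2/c$ groups. One group $I'$ thus satisfies
\[
\sum_{i\in I'}\eta_i\le c_0/2,\qquad A:=\sum_{i\in I'}\eta_i^{1-m}\gtrsim\Phi^2.
\]
Put $\theta_i=\eta_i/c_0+\eta_i^{1-m}/(2A)$ for $i\in I'$, and $\theta_i=0$ otherwise. Then $\sum_i\theta_i\le1$. For the problem \eqref{radial}, Lemma \ref{lowerradial} gives $|X|\gtrsim A/\sqrt{2A}\gtrsim\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{session}(ii)]
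By Lemma \ref{knapsack}, $\Gamma_k\le3\max\{\Phi,\sum_i\eta_i^{1-m/2}\}$. If the first term of the maximum is the larger one, use Theorem \ref{concentric}(ii) with $r_i=2^i$. Otherwise use Lemma \ref{lowerparab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
(i) Put $v_i=2^i/\varphi(2^{i-1})$ for $i\ge1$. We have $v_1\le2$, and $v_i\le4r/\varphi(r)$ for $i\ge2$ and $r\in[2^{i-2},2^{i-1}]$. Hence
\[
\sum_{i\ge1}v_i^{m-1}\lesssim1+\mathcal I(\varphi).
\]
In particular $v_i\to0$, and so $\varphi(r)/r\to\infty$. Fix $x_0\in S$ and $y_0\in\bd\cP$, and choose $k\ge1$ such that
\begin{equation}\label{far}
\delta\varphi(r)\ge r+\max\{\norm{F(x_0)},\norm{y_0}\}\qquad\text{for all }r\ge2^k.
\end{equation}

Let $\eta_i=\min\{1,\delta/v_i\}$, and consider the requests $(0,3\cdot2^i,\eta_i/3)$ for $i=1,\dots,k$. A set that is admissible for these requests contains at most three indices with $\eta_i=1$. Therefore
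\[
\Phi(\eta_1/3,\dots,\eta_k/3)^2\le3^m+(3/\delta)^{m-1}\sum_{i\ge1}v_i^{m-1}\lesssim(1+\mathcal I(\varphi))\,\delta^{1-m}.
\]
Let $X$ be the union of $\{x_0\}$, a set from Theorem \ref{concentric}(i) for these requests, and a set from Lemma \ref{size}. It is a homogeneous $\delta$-solution of the stated size.

For $r\in[2^{i-1},2^i]$ with $i\le k$, Lemma \ref{twosided} bounds both errors by $\eta_i2^i\le\delta\varphi(r)$. For $r\ge2^k$ we have $e_X(0,r)\le r+\norm{F(x_0)}$ and $b_X(0,r)\le r+\norm{y_0}$, so \eqref{far} applies.

(ii) Use the problem \eqref{radial} with the single radius $r_1=1$ and $\theta_1=1$. For $4\delta\le c_0$ the claim follows from Lemmas \ref{dual} and \ref{lowerradial}. For larger $\delta$ it follows from $|X|\ge1$.

(iii) Put $M=4\sqrt m$, $r_i=2^i$ and $w_i=(r_i/\varphi(Mr_i))^{m-1}$ for $i\ge1$. The part of $\mathcal I(\varphi)$ over $[Mr_i,2Mr_i]$ is at most $(2M)^{m-1}w_i$. Hence the partial sums $W_i=w_1+\dots+w_i$ tend to infinity. By the Abel--Dini theorem, $\sum_iw_i/W_i^2<\infty$ and $\sum_iw_i/W_i=\infty$. Choose $\theta_i$ proportional to $w_i/W_i^2$ with $\sum_i\theta_i=1$. Then
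\begin{equation}\label{diverge}
\sum_i(\theta_iw_i)^{1/2}=\infty.
\end{equation}

Consider the problem \eqref{radial} with these data, and let $X=X_\delta$ with $\delta\le1/4$. We show that
\begin{equation}\label{btoe}
e_X(0,r)\le2\delta\varphi(Mr)\qquad\text{for }1\le r<R_\delta/M.
\end{equation}
Since $0\in\cP$, Lemma \ref{dual} shows that $P_X$ meets $\B$. Let $y=(\xi,\zeta)\in\cP\cap B_r(0)$ with $y\notin P_X$. By \eqref{cones}, $P_X$ contains $(\xi,1+\sqrt m(r+1))$. The vertical segment from $y$ to this point contains a point $y'=(\xi,\zeta')\in\bd P_X$ with $\zeta'>\zeta$ and $\norm{y'}\le Mr$. By assumption, $y'$ is within $\delta\varphi(Mr)$ of $\bd\cP$, which is the graph of the $1$-Lipschitz function $g(\norm\cdot)$. Hence $\zeta'-\zeta\le\zeta'-g(\norm\xi)\le2\delta\varphi(Mr)$, which proves \eqref{btoe}.

Fix $k$ and put $\eta_i=2\delta\varphi(Mr_i)/r_i$. For sufficiently small $\delta$ we have $Mr_k<R_\delta$ and $\eta_i\le c_0\theta_i$ for all $i\le k$. By \eqref{btoe} and Lemma \ref{lowerradial},
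\[
\liminf_{\delta\to0}\delta^{(m-1)/2}|X_\delta|\gtrsim\sum_{i=1}^k(\theta_iw_i)^{1/2}.
\]
Now let $k\to\infty$ and use \eqref{diverge}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{scaling}]
Let $X$ be the union of a homogeneous $(\delta/2)$-solution for $F/\Lambda$ and a set that meets the requests $(0,2^i/\Lambda,\delta/2)$ for $0\le i\le\lceil2\log_2\Lambda\rceil$. By Lemma \ref{size}, Theorem \ref{concentric}(i) and \eqref{equal}, it can be chosen of the stated size.

We verify \eqref{dualineq} for $s\in[1/\Lambda,\Lambda]$. If $\norm y\le\Lambda$, the smallest requested ball containing $y$ gives
\[
u^Ty-h\le d(y,P_X)\le\delta\max\{\norm y,1/\Lambda\}\le\delta\sqrt{s^2+\norm y^2}.
\]
If $\norm y>\Lambda$, Lemma \ref{dual} for $F/\Lambda$ gives
\[
u^Ty-h\le\delta\norm y\sqrt{1+h^2/\Lambda^2}\le\delta\norm y\sqrt{1+h^2/s^2}.
\]
In both cases \eqref{dualineq} holds.

For the lower bound we may assume $\delta\le1/4$, since otherwise the stated order is bounded by a constant. By Lemma \ref{dual}, any set as in the statement meets $(0,2^i,4\delta)$ for $0\le i\le\log_2\Lambda$. Theorem \ref{concentric}(ii) and \eqref{equal} complete the proof.
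\end{proof}

\section{Conclusions}\label{outlook}

We have shown that homogeneous $\delta$-solutions of optimal worst-case size can be chosen with an almost linear error bound that holds for arbitrarily large regions of interest. An integral test decides exactly which bounds are attainable at that size. We have also determined the worst-case number of points for several regions, both concentric and freely placed, and for a range of common scalings of the objectives.

All constants depend only on the number of objectives, and we have not tried to optimize them. The results count the points of a solution. Whether the same orders can be reached for the number of scalar subproblems solved by an algorithm is not settled here.

\end{document}
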